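\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Limits on the Repair Hierarchy of Binary Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a binary linear code without replication, every symbol of a repair set with distance $\delta>2$ also lies in a repair set of smaller rank and distance $2$. Residual codes suggest that $2$ could be replaced by $\delta/2$. We show that this holds for all but at most one symbol of the repair set, and that the exception does occur. For every $\eps>0$ and all large $\delta$, we construct a local code with a symbol whose repair sets of smaller rank all have distance at most $(3/8+\eps)\delta$. For a fixed number $j\geq 2$ of symbols that must share a repair set, the constant becomes $2^{j-2}/(2^j-1)$, which tends to $1/4$. The codes have length at least exponential in $\delta$. Their hyperplanes of large distance split as in a direct sum of codes of dimension at most $j$, and we prove that all the constants are optimal for this splitting property. We also show that $1/4$ is the exact threshold at which the least possible number of such hyperplanes per dimension drops from $\Theta(\delta/\log\delta)$ to a constant.
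\end{abstract}

\section{Introduction}

A distributed storage system should contact as few nodes as possible when it rebuilds lost data. In a locally repairable code (LRC), each symbol belongs to a small repair set of minimum distance at least $\delta$, inside which $\delta-1$ erasures can be corrected \cite{gopalan12,prakash12}. Since few erasures are more common than many, it is useful if the repair sets in turn contain cheaper repair sets of smaller distance. This leads to codes with hierarchical locality~\cite{sasidharan15}.

Grezet, Freij-Hollanti, Westerb\"ack, Olmez and Hollanti~\cite{grezet17} discovered that binary linear codes without replication have such a hierarchy automatically. If a repair set has rank $\ell$ and distance $\delta>2$, then each of its symbols lies in an atom of the lattice of cyclic flats, which is a repair set of rank less than $\ell$ and distance $2$. There is good reason to expect much more than distance $2$. Griesmer's residual code~\cite{griesmer60} always gives \emph{some} subset of rank $\ell-1$ and distance at least $\delta/2$. This fact underlies the later bounds for LRCs in~\cite{grezet19} and the study of coatoms in~\cite{freij21}. In the punctured simplex codes, whose hierarchy was determined in~\cite{grezet21}, \emph{every} symbol lies in such a subset, and the simplex code shows that one cannot ask for more than $\delta/2$.

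In this paper, we ask whether the hierarchy of~\cite{grezet17} can be improved to this extent in every code. Proposition~\ref{prop:allbutone} shows that the distance $\delta/2$ is available to all symbols of a repair set, with at most one exception.

Our main result, Theorem~\ref{thm:construction}, is that the exception occurs and costs a constant factor. Put
\begin{equation}\label{eq:tau}
\tau_1=\frac38,\qquad \tau_j=\frac{2^{j-2}}{2^j-1}\quad (j\geq 2).
\end{equation}
The sequence $\frac38,\frac13,\frac27,\frac4{15},\ldots$ decreases to $\frac14$. For fixed $j$ and $\delta\to\infty$, we construct a local code without replication that has $j$ symbols with the following property: every set of smaller rank containing them has distance at most $(\tau_j+o(1))\delta$. In particular, the residual code lemma has no all-symbol version, even asymptotically. To the best of our knowledge, no example with a constant below $1/2$ was known. Our codes are at least exponentially long in $\delta$, so they limit what a general theorem can guarantee and are not meant for practical use.

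Section~\ref{sec:lower} contains two lower bounds. In our codes, the hyperplanes of large distance are arranged as in a direct sum of codes of dimension at most $j$. Theorem~\ref{thm:split} shows that $\tau_j$ is the exact threshold for this property, for every $j$. Theorem~\ref{thm:count} counts the hyperplanes of distance greater than $\tau\delta$ in an arbitrary binary code without replication. For fixed $\tau<1/2$ and large $\delta$, their least possible number is of order $\ell\delta/\log\delta$ when $\tau<1/4$, and of order $\ell$ when $\tau>1/4$. It can be exactly $\ell$ when $\tau>3/8$, and not when $\tau<3/8$. We do not determine whether codes of a different structure can push the repair sets of $j$ given symbols below $\tau_j\delta$.

Without a condition on the distance, counting hyperplanes amounts to counting minimal codewords~\cite{ashikhmin98}. Kashyap~\cite{kashyap06} showed that a binary code of length $n$ without replication has at least $n$ of these, and further bounds are given in~\cite{delacruz19}. Our entropy argument refines the idea, used in~\cite{alahmadi13}, of counting decompositions into minimal codewords. The way we decompose a codeword is modelled on Mader's method of splitting a graph along small cuts~\cite{mader71}. The chains in our construction are inspired by spatial coupling~\cite{kudekar11}, where decoding starts from a known boundary and travels along the code. Our codes cannot have such a boundary, and the main difficulty is to find a replacement for it.

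\section{Preliminaries of LRCs and Residual Codes}

All codes are binary and linear unless otherwise stated. Let $C$ be an $(n,k,d)$-code with set of symbols $E$. We say that $C$ is \emph{without replication} if the columns of a generator matrix are nonzero and distinct. We always assume $d\geq 2$, which for such a code forces $k\geq 2$. For a nonempty set $X\subseteq E$, the dimension and the minimum distance of the punctured code $C|X$ are denoted by $\rho(X)$ and $d_X$, and are called the \emph{rank} and the \emph{distance} of $X$.

\begin{definition}
The code $C$ is an \emph{$(n,k,d,r,\delta)$-LRC} if every symbol lies in a \emph{repair set} $R\subseteq E$ with $|R|\leq r+\delta-1$ and $d_R\geq\delta$.
\end{definition}

Our question concerns the inside of one repair set. Except in Corollary~\ref{cor:lrc}, we therefore let $C$ be the local code itself, so that $k$ and $d$ play the roles of $\ell$ and $\delta$. We call $X\subseteq E$ \emph{proper} if $\rho(X)<k$. Any $d_X-1$ erasures in a proper set $X$ can be repaired by contacting fewer than $k$ nodes.

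\subsection{Flats and cyclic flats}

The pair $M=(E,\rho)$ is the matroid of $C$. A \emph{flat} is a set whose rank grows whenever a symbol is added, and a \emph{hyperplane} is a flat of rank $k-1$. A flat $Z$ is \emph{cyclic} if it is empty or $d_Z\geq 2$. The cyclic flats form a lattice $\ZZ(M)$ under inclusion. The hierarchy described in the introduction comes from the following result.

\begin{proposition}[{\cite[Section III]{grezet17}}]\label{prop:atoms}
Let $C$ be a code without replication and with $d>2$. Then every symbol lies in an atom $Z$ of $\ZZ(M)$, and $Z$ is a proper set with $d_Z=2$.
\end{proposition}

\subsection{Relation between hyperplanes and codewords}

We identify a codeword with its support. Thus $|c|$ is the weight of $c$, and $|a\setminus c|$ is the weight of $a$ on the zeros of $c$.

\begin{definition}
Let $t\geq 0$ be a real number. A nonzero codeword $c$ is \emph{$t$-strong} if
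\[
|a\setminus c|>t\quad\text{for all } a\in C\setminus\{0,c\}.
\]
The set of $t$-strong codewords is denoted by $\Aa_t$.
\end{definition}

Equivalently, the residual code $C|(E\setminus c)$ has dimension $k-1$ and distance greater than $t$. Hence $c\mapsto E\setminus c$ is a bijection from $\Aa_t$ to the set of hyperplanes $H$ with $d_H>t$. For $t\geq 1$ these are coatoms of $\ZZ(M)$, while $\Aa_0$ is the set of minimal codewords.

\section{Strong codewords and repair properties}

We first show that, for $t<d/2$, the $t$-strong codewords control all proper sets of distance greater than $t$. We then draw the consequences for the hierarchy.

\subsection{Decomposing a codeword}

\begin{lemma}\label{lem:decomp}
Let $0\leq t<d/2$. Every $c\in C$ is the sum of a set $P(c)\subseteq\Aa_t$ such that
\begin{equation}\label{eq:decomp}
\Bigl(1-\frac{2t}{d}\Bigr)\sum_{a\in P(c)}|a|\leq |c|.
\end{equation}
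Moreover, if $c$ vanishes on a set $X$ with $d_X>t$, then so does every member of $P(c)$.
\end{lemma}

\begin{proof}
Put $P(0)=\emptyset$. For $c\neq 0$, we find by induction on $|c|$ an expression $c=a_1+\dots+a_p$ with $a_i\in\Aa_t$ and
\[
\sum_{i=1}^p(|a_i|-2t)\leq |c|-2t,
\]
in which each $a_i$ vanishes on every set $X$ as in the statement.

If $c\in\Aa_t$, take $p=1$. Otherwise, there is $a\in C\setminus\{0,c\}$ with $|a\setminus c|\leq t$. With $b=a+c$, we have
\[
|a|+|b|=|c|+2|a\setminus c|\leq |c|+2t.
\]
Since $|a|,|b|\geq d>2t$, both $a$ and $b$ are lighter than $c$. If $c$ vanishes on $X$ and $d_X>t$, then $|a\cap X|\leq t<d_X$, so $a$ and $b$ vanish on $X$. Adding the expressions for $a$ and $b$ gives the required expression for $c$.

Finally, cancel repeated summands in pairs. As $|a_i|-2t\geq(1-2t/d)|a_i|>0$, the remaining summands satisfy~\eqref{eq:decomp}.
\end{proof}

In particular, $\Aa_t$ spans $C$, and so $|\Aa_t|\geq k$, for all $t<d/2$.

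\subsection{An intermediate level of failure tolerance}

\begin{lemma}\label{lem:contain}
Let $0\leq t<d/2$. A nonempty set $S\subseteq E$ lies in a proper set $X$ with $d_X>t$ if and only if some $t$-strong codeword vanishes on $S$.
\end{lemma}

\begin{proof}
If $a\in\Aa_t$ vanishes on $S$, take $X=E\setminus a$. Conversely, some nonzero codeword $c$ vanishes on the proper set $X$, and by Lemma~\ref{lem:decomp} so does every member of $P(c)\neq\emptyset$.
\end{proof}

\begin{proposition}\label{prop:allbutone}
Let $C$ be a code without replication. With at most one exception, every symbol lies in a hyperplane $H$ with $d_H\geq\lceil d/2\rceil$.
\end{proposition}

\begin{proof}
Let $t=\lceil d/2\rceil-1$. If two symbols lie in no such hyperplane, then every member of $\Aa_t$ takes the value $1$ on both. Since $\Aa_t$ spans $C$, the two symbols agree on all codewords, contrary to the assumption.
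\end{proof}

If replication is allowed, exceptional symbols are easy to find. Store each of $k$ message bits many times, and store their sum once. A proper set containing the sum misses all copies of some bit, so it has distance $1$. The reason is that the only $1$-strong codewords are the $k$ rows of the generator matrix. We give this kind of structure a name.

\begin{definition}
The code $C$ is \emph{$(j,t)$-split} if, as a vector space, $C=C_1\oplus\dots\oplus C_p$, where $1\leq\dim C_i\leq j$ and
\[
\Aa_t\subseteq C_1\cup\dots\cup C_p.
\]
The supports of the subcodes $C_i$ are allowed to overlap.
\end{definition}

For $t<d/2$, being $(1,t)$-split is the same as $|\Aa_t|=k$. In the next two sections, we find out how small $t$ can be when there is no replication.

\section{Constructing codes with exceptional symbols}\label{sec:construction}

Throughout this section, $j$ is fixed and asymptotic notation refers to $d\to\infty$. For $j\geq 2$ we write $q=2^{j-1}$, so that
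\[
\tau_j=\frac{q}{2(2q-1)},\qquad 1-2\tau_j=\frac{q-1}{2q-1}.
\]

\subsection{A criterion for splitting}

We describe a code by a set $F$ of nonzero linear forms in the message bits. The message $m$ is encoded as $c(m)=(f(m))_{f\in F}$. The message bits are partitioned into \emph{blocks} of at most $j$ bits. For a block $U$, let $m_U$ be the message that agrees with $m$ on $U$ and is zero elsewhere. We define the \emph{weight} and the \emph{overlap}
\begin{align*}
\wt(m,U)&=|\{f\in F: f(m_U)=1\}|,\\
\ov(m,U)&=|\{f\in F: f(m_U)=1,\ f(m)=0\}|.
\end{align*}

\begin{lemma}\label{lem:criterion}
Let $0\leq t<d/2$, and suppose that
\begin{enumerate}
\item the minimum of $\wt(m,U)$ over all $m$ and $U$ with $m_U\neq 0$ is $d$, and
\item for every $m\neq 0$, there is a block $U$ with $m_U\neq 0$ and $\ov(m,U)\leq t$.
\end{enumerate}
Then the encoding is injective, and the code has minimum distance $d$ and no replication. Every $t$-strong codeword encodes a message supported on one block. In particular, the code is $(j,t)$-split.
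\end{lemma}

\begin{proof}
Let $m$ be nonzero on at least two blocks, and take $U$ as in 2). Then
\begin{align*}
|c(m)|&=|c(m+m_U)|+\wt(m,U)-2\,\ov(m,U)\\
&>|c(m+m_U)|.
\end{align*}
By 1) and induction on the number of nonzero blocks, $|c(m)|\geq d$ for all $m\neq 0$, with equality for some $m$. So the forms are the columns of a generator matrix, and they are distinct and nonzero. For $m$ and $U$ as above, the codeword $a=c(m_U)$ is neither $0$ nor $c(m)$, and $|a\setminus c(m)|=\ov(m,U)\leq t$. Hence $c(m)$ is not $t$-strong.
\end{proof}

\subsection{Chains}

The first ingredient is a sequence of blocks in which the first nonzero block of any message has small overlap. The blocks near the two ends may be too light, which we correct later.

\begin{lemma}\label{lem:chain}
For all large $d$, there is an integer $g\geq 1$ with the following property. Given $L>2g$ blocks $U_1,\dots,U_L$ of $j$ bits each, there is a set of nonzero forms in these bits such that
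\begin{enumerate}
\item $\wt(m,U_i)\geq d$ if $g<i\leq L-g$ and $m_{U_i}\neq 0$,
\item $\ov(m,U_i)\leq(\tau_j+o(1))d$ if $m$ vanishes on $U_1,\dots,U_{i-1}$.
\end{enumerate}
The error term does not depend on $L$.
\end{lemma}

\begin{proof}
Suppose first that $j\geq 2$. Let $g=\lceil d/(2q(2q-1))\rceil$. Take all sums $f+f'$, where $f$ and $f'$ are nonzero forms on blocks $U_i$ and $U_{i'}$ with $1\leq i'-i\leq g$. There are $2q-1$ nonzero forms on a block, and exactly $q$ of them equal $1$ at a given nonzero vector. So the weight in 1) is $2gq(2q-1)\geq d$. A sum contributes to the overlap only if $f(m)=f'(m)=1$. In 2), its other block must then come after $U_i$, so the overlap is at most $gq^2\leq\tau_jd+q^2$.

Now let $j=1$, and call the bits $x_1,\dots,x_L$. For a large integer $w$, put $\theta=1-1/w$ and $g=\lceil w\ln w\rceil$. Then
\begin{equation}\label{eq:geom}
w-2\leq\sum_{u=1}^g\theta^u\leq w,\qquad \sum_{u\geq 1}\theta^{2u}\leq\frac w2.
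\end{equation}
Form a random set $\Pi$ by including each pair $(u,v)$ with $1\leq u<v\leq g$ independently with probability $\theta^{u+v}$. Take all forms
\[
x_i+x_{i+u}+x_{i+v},\qquad (u,v)\in\Pi,\quad 1\leq i\leq L-v.
\]
The weight in 1) is $3|\Pi|$, and $\EE|\Pi|=(\frac12+o(1))w^2$ by~\eqref{eq:geom}.

For 2), we may assume that $x_i$ is the first nonzero bit of $m$. Let $J\subseteq\{1,\dots,g\}$ consist of those $u$ for which $x_{i+u}$ exists and equals $1$. A form in which $x_i$ comes last does not contribute to the overlap. A form in which $x_i$ comes first contributes only if exactly one of $u,v$ is in $J$. A form in which $x_i$ is in the middle contributes only if $v-u\in J$. So the overlap is at most
\[
Y_J=\sum_{(u,v)\in\Pi}\bigl(\mathbf{1}_{|\{u,v\}\cap J|=1}+\mathbf{1}_{v-u\in J}\bigr).
\]
Let $\sigma=\sum_{u\in J}\theta^u$. Using~\eqref{eq:geom} and $\theta^{u+v}=\theta^{2u}\theta^{v-u}$, we get
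\begin{equation}\label{eq:916}
\EE Y_J\leq\sigma(w-\sigma)+\frac{w\sigma}{2}\leq\frac{9w^2}{16}.
\end{equation}

Each of $|\Pi|$ and $Y_J$ is a sum of fewer than $g^2/2$ independent random variables with values in $[0,2]$. By Hoeffding's inequality~\cite{hoeffding63}, such a sum differs from its mean by more than $\lambda$ with probability at most $2\exp(-\lambda^2/g^2)$. Take $\lambda=g^{3/2}=o(w^2)$. Since $2(2^g+1)\exp(-g)<1$ for large $w$, we can fix $\Pi$ so that $3|\Pi|=(\frac32+o(1))w^2$ and $Y_J\leq(\frac9{16}+o(1))w^2$ for all $J$.

Finally, let $w$ be the least large integer for which the chosen set has $3|\Pi|\geq d$. Then $d=(\frac32+o(1))w^2$, and the overlap is at most $(\frac38+o(1))d$.
\end{proof}

\subsection{Keys}

We will join many chains into a ring, and a ring has no first block. The second ingredient provides a starting point that depends on the message.

\begin{lemma}\label{lem:keys}
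Let $B\geq d$ be an integer. There are \emph{key blocks} of $j$ bits each, an integer $N\geq 2$, and sets $K_{s,p}$ of nonzero forms in the key bits, for $s\in\Z_N$ and $1\leq p\leq B$, with the following properties.
\begin{enumerate}
\item $|K_{s,p}|\geq(1-2\tau_j)d$, and at most $\tau_jd+2^j$ forms of $K_{s,p}$ equal $1$ at any one message.
\item For every message, there is an $s$ such that all forms in $K_{s,1},\dots,K_{s,B}$ vanish at it.
\item Let $U$ be a key block with $m_U\neq 0$. Among the triples $(s,p,f)$ with $f\in K_{s,p}$, at least $d$ have $f(m_U)=1$, and in at most one does $f$ involve both $U$ and another block.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j\geq 2$, and take $\kappa=\lceil d/(2q-1)\rceil$ key blocks. There is one index $s$ for each way of choosing a nonzero vector $z_U\in\F_2^j$ for every key block $U$. For all $p$, the set $K_{s,p}$ consists of the $q-1$ nonzero forms on $U$ that vanish at $z_U$, taken over all $U$. It has $\kappa(q-1)$ elements. The forms taken from one block, together with zero, make up a vector space of size $q$, so at most $q/2$ of them equal $1$ at any message. This proves 1). For 2), choose $z_U=m_U$ whenever $m_U\neq 0$. For 3), choose $s$ with $z_U\neq m_U$. Some form vanishes at $z_U$ but not at $m_U$, which gives $B$ triples. No form involves two blocks.

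Let $j=1$, and take $\kappa=\lceil d/4\rceil$ groups of $2\kappa B$ key bits. We use two kinds of indices. First, there is an index $s$ for each way of choosing one bit from every group, and each $K_{s,p}$ consists of the $\kappa$ chosen bits. Second, there is an index $s$ for each group. We divide this group into $\kappa B$ disjoint pairs and distribute the sums of the pairs evenly over $K_{s,1},\dots,K_{s,B}$. All sets have $\kappa$ elements, which gives 1). If every group contains a zero bit, then 2) holds with an index of the first kind. Otherwise some group consists of ones, and 2) holds with the index of that group. Finally, every bit is chosen by some index of the first kind and lies in exactly one pair, which gives 3).
\end{proof}

\subsection{Closing the ring}

Consecutive chains are linked by single bits that we call gates. A gate will have small overlap as soon as \emph{either} its keys \emph{or} the preceding chain vanish. The first alternative lets us enter the ring, and the second lets us travel around it.

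\begin{theorem}\label{thm:construction}
Let $j\geq 1$ and $0<\eps<1/8$. For all sufficiently large $d$, there is a binary linear code $C$ without replication and of minimum distance $d$, with a set $S$ of $j$ symbols, such that
\[
d_X\leq(\tau_j+\eps)d\quad\text{for every proper set } X\supseteq S.
\]
Moreover, $C$ is $(j,(\tau_j+\eps)d)$-split.
\end{theorem}

\begin{proof}
Put $t=(\tau_j+\eps)d<d/2$. With $g$ from Lemma~\ref{lem:chain}, let
\[
B=2gjd,\qquad \nu=\bigl\lceil 2\sqrt{\tau_jd}\,\bigr\rceil+1,\qquad L=B\nu.
\]
Then $\binom{\nu}{2}\geq 2\tau_jd$ and $\nu^2/4=(\tau_j+o(1))d$.

The message consists of the key blocks of Lemma~\ref{lem:keys} and of one \emph{stage} for each $s\in\Z_N$. Stage $s$ has $B$ \emph{gates} $y_{s,1},\dots,y_{s,B}$, each a block of one bit, and a chain $T_s$ of $L$ blocks of $j$ bits. Take the first bit of every block of $T_{s-1}$, and partition these $L$ bits into sets $I_{s,1},\dots,I_{s,B}$ of size $\nu$. To each gate $y_{s,p}$, assign a bit $x_{s,p}$ from the first $g$ or the last $g$ blocks of $T_s$, in such a way that each of these $2gj$ bits is assigned $d$ times.

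The symbols of the code are the following forms:
\begin{itemize}
\item[(a)] the forms of Lemma~\ref{lem:chain} on each chain $T_s$;
\item[(b)] $y_{s,p}+f$, for all $f\in K_{s,p}$;
\item[(c)] $y_{s,p}+x+x'$, for all $2$-subsets $\{x,x'\}$ of $I_{s,p}$;
\item[(d)] $y_{s,p}+x_{s,p}$;
\item[(e)] $e_1,\dots,e_j$, where $e_i$ is the sum of the $i$-th bits of all blocks that have at least $i$ bits.
\end{itemize}
These forms are distinct. Indeed, only type (e) involves more than one chain, type (a) involves no gate, and types (b), (c), (d) involve one gate together with zero, two, and one chain bits, respectively. We set $S=\{e_1,\dots,e_j\}$.

\emph{Weights.} Let $m_U\neq 0$. If $U$ is a key block, then $\wt(m,U)\geq d$ by type (b) and Lemma~\ref{lem:keys}.3. If $U$ is a gate, types (b) and (c) give weight at least $(1-2\tau_j)d+\binom\nu2\geq d$. If $U$ is among the first or last $g$ blocks of a chain, any nonzero bit of $m_U$ lies in $d$ forms of type (d). The remaining blocks have weight at least $d$ by Lemma~\ref{lem:chain}.1.

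\emph{Overlaps.} Let $m\neq 0$. We look for a block $U$ with $m_U\neq 0$ and $\ov(m,U)\leq t$. Type (e) contributes at most $j$ to any overlap.

Suppose first that $m$ vanishes on all gates and chains, and let $U$ be a key block with $m_U\neq 0$. A form of type (b) that involves no key block other than $U$ has the same value at $m$ and $m_U$. By Lemma~\ref{lem:keys}.3, we get $\ov(m,U)\leq j+1$.

Otherwise, choose $s$ as in Lemma~\ref{lem:keys}.2, and list the stages in the order $s,s+1,\dots,s-1$. Within each stage, list the gates first and then the blocks of the chain in their order. Let $U$ be the first block in this list with $m_U\neq 0$. There are three cases.
\begin{enumerate}
\item $U$ is a gate of stage $s$. Its keys vanish at $m$, so type (b) contributes nothing. A form of type (c) contributes only if $x$ and $x'$ have different values, which holds for at most $\nu^2/4$ pairs. Type (d) contributes at most $1$.
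\item $U$ is a gate of a stage $s'\neq s$. The chain $T_{s'-1}$ comes earlier in the list, so $m$ vanishes on it and type (c) contributes nothing. Type (b) contributes at most $\tau_jd+2^j$ by Lemma~\ref{lem:keys}.1, and type (d) at most $1$.
\item $U$ belongs to a chain. The gates of the same stage are zero, so type (d) contributes nothing. Only $\nu-1$ forms of type (c) involve $U$. Type (a) contributes at most $(\tau_j+o(1))d$ by Lemma~\ref{lem:chain}.2.
\end{enumerate}
In all cases, $\ov(m,U)\leq(\tau_j+o(1))d\leq t$ for large $d$.

\emph{Conclusion.} If the least weight exceeds $d$, delete forms outside $S$ one at a time until it equals $d$. This is possible because each deletion lowers it by at most $1$ and $|S|<d$. No overlap increases, so Lemma~\ref{lem:criterion} applies. Every $t$-strong codeword therefore encodes a nonzero message supported on one block, and some $e_i$ equals $1$ at such a message. By Lemma~\ref{lem:contain}, no proper set $X\supseteq S$ has $d_X>t$.
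\end{proof}

The number of stages is exponential in $d$ for $j\geq 2$, and exponential in $d\log d$ for $j=1$. Using $C$ as a local code, we obtain LRCs in which the exceptional symbols get no help from the other repair sets.

\begin{corollary}\label{cor:lrc}
Let $j\geq 1$, $0<\eps<1/8$, and let $\delta$ be sufficiently large. There is an integer $\ell$ such that, whenever $\ell\leq k'\leq n'\leq 2^\ell$, there is a binary linear LRC without replication, of dimension $k'\ell$ and minimum distance at least $(n'-k'+1)\delta$, with the following properties. Its symbols are partitioned into $n'$ repair sets of rank $\ell$ and distance $\delta$. Each of these has $j$ symbols such that every set $X$ of rank less than $\ell$ containing them has $d_X\leq(\tau_j+\eps)\delta$.
\end{corollary}

\begin{proof}
Let $C$ be the code of Theorem~\ref{thm:construction} with minimum distance $\delta$, and let $\ell$ be its dimension. Concatenate a Reed--Solomon code of length $n'$ and dimension $k'$ over $\F_{2^\ell}$ with $C$. This gives the stated parameters, and the copies of $C$ are the repair sets. On any $k'\geq 2$ of them the code is a direct sum, so there is no replication. Since $k'\geq\ell$, symbols from $\ell$ different copies are independent. A set $X$ of rank less than $\ell$ thus meets fewer than $\ell$ copies $R$, and $C|X$ is the direct sum of its restrictions to the sets $X\cap R$. Hence $d_X\leq d_{X\cap R}$ for the copy $R$ that contains the $j$ symbols, and Theorem~\ref{thm:construction} applies to $X\cap R$.
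\end{proof}

For $j=1$, in the terminology of~\cite{grezet19}, these codes have all-symbol dimension-locality $(\ell,\delta)$, but not $(\ell-1,\delta')$ for any $\delta'>(3/8+\eps)\delta$.

\section{Lower bounds on the coatom level}\label{sec:lower}

We now show that the constants~\eqref{eq:tau} are optimal for splitting, and that their limit $1/4$ is a threshold for all codes without replication. Both proofs apply Lemma~\ref{lem:decomp} to a random codeword.

\begin{theorem}\label{thm:split}
Let $C$ be a binary linear $(n,k,d)$-code without replication, and let $0\leq t<d/2$. If $C$ is $(j,t)$-split, then
\[
t\geq\tau_j\,(d-2^j+1).
\]
\end{theorem}

\begin{proof}
Let $\beta=\min\{\frac12,\frac1{2^j-1}\}$, so that $\tau_j=(1+\beta)/4$. Write $C=C_1\oplus\dots\oplus C_p$ as in the definition, with $k_i=\dim C_i$. Choose $c_i\in C_i$ independently: with probability $(1+\beta)(1-2^{-k_i})\leq 1$ let $c_i$ be a uniformly random nonzero word, and otherwise let $c_i=0$. Every symbol in the support of $C_i$ then lies in $c_i$ with probability $(1+\beta)/2$. Put $c=c_1+\dots+c_p$.

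For $x\in E$, let $\mu_x\geq 1$ be the number of subcodes $C_i$ whose support contains $x$, and let $\Sigma=\sum_x\mu_x$. Each support has at least $d$ symbols, so $\Sigma\geq pd$. Because the sum is direct, the members of $P(c)$ that lie in $C_i$ add up to $c_i$, and their total weight is at least $|c_i|$. Thus~\eqref{eq:decomp} gives
\begin{equation}\label{eq:low}
\EE|c|\geq\Bigl(1-\frac{2t}d\Bigr)\frac{1+\beta}{2}\,\Sigma.
\end{equation}

On the other hand, $x\in c$ with probability $(1-(-\beta)^{\mu_x})/2$. For every $\mu\geq 2$ we have
\begin{equation}\label{eq:mu}
\frac{1-(-\beta)^{\mu}}2\leq\frac{1-\beta^2}{4}\,\mu.
\end{equation}
This is an equality for $\mu=2$. For $\mu\geq 3$, the left side is at most $(1+\beta^3)/2$, which is at most $3(1-\beta^2)/4$ because $\beta\leq\frac12$. For $\mu=1$, the left side of~\eqref{eq:mu} exceeds the right side by $(1+\beta)^2/4$.

A symbol with $\mu_x=1$ is given by a nonzero linear form on a single $C_i$. As there is no replication, there are at most $p(2^j-1)\leq(2^j-1)\Sigma/d$ such symbols. Hence
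\[
\EE|c|\leq\frac{1-\beta^2}{4}\,\Sigma+\frac{(1+\beta)^2}{4}\cdot\frac{2^j-1}{d}\,\Sigma.
\]
Comparing with~\eqref{eq:low} and dividing by $(1+\beta)\Sigma/2$, we obtain
\[
1-\frac{2t}{d}\leq\frac{1-\beta}{2}+\frac{1+\beta}{2}\cdot\frac{2^j-1}{d},
\]
which rearranges to the claim.
\end{proof}

For $j=1$, this proof sets each message bit to $1$ with probability $3/4$, and~\eqref{eq:mu} is an equality for $\mu=3$. Correspondingly, the chain in Lemma~\ref{lem:chain} uses sums of three bits, and the maximum in~\eqref{eq:916} is attained at $\sigma=3w/4$.

The next bound makes no assumption on how the strong codewords are arranged. We denote the binary entropy function by $h$.

\begin{theorem}\label{thm:count}
Let $C$ be a binary linear $(n,k,d)$-code without replication, and let $t\geq 0$ satisfy $d-4t\geq\sqrt{2d}$. Then the number of hyperplanes of distance greater than $t$ satisfies
\[
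|\Aa_t|\geq\frac{k}{h\bigl(d/(d-4t)^2\bigr)}.
\]
\end{theorem}

\begin{proof}
Let $A=|\Aa_t|$ and $\gamma=\frac12-\frac{2t}d>0$. Fix a set $P(c)$ for every codeword, and choose $c\in C$ uniformly at random. For $a\in\Aa_t$, put
\[
p_a=\Pr[a\in P(c)],\qquad D_a=|a\cap c|-|a|/2.
\]
Since there is no replication, the coordinates of $c$ are uniform and pairwise independent. Therefore $\EE D_a^2=|a|/4$.

Every symbol of $c$ lies in some member of $P(c)$, so $|c|\leq\sum_{a\in P(c)}|a\cap c|$. Together with~\eqref{eq:decomp}, this yields
\[
\gamma\sum_{a\in P(c)}|a|\leq\sum_{a\in P(c)}D_a.
\]
Let $W=\sum_a p_a|a|$. Taking expectations and using the Cauchy--Schwarz inequality twice, we get
\[
\gamma W\leq\sum_{a\in\Aa_t}\sqrt{p_a\,\EE D_a^2}\leq\frac12\sqrt{AW}.
\]
So $W\leq A/(4\gamma^2)$. As $|a|\geq d$, the average $\bar p$ of the numbers $p_a$ satisfies
\[
\bar p\leq\frac1{4\gamma^2d}=\frac{d}{(d-4t)^2}\leq\frac12.
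\]
The events $a\in P(c)$ determine $c$, which has entropy $k$. By subadditivity of entropy and concavity of $h$, we have $k\leq\sum_ah(p_a)\leq A\,h(\bar p)$. The result follows since $h$ is increasing on $[0,\frac12]$.
\end{proof}

For $t=\tau d$ with fixed $\tau<1/4$, the bound is of order $kd/\log d$. The following example shows that this order is right.

\begin{example}\label{ex:simplex}
Puncture the simplex code of dimension $\lceil\log_2d\rceil+1$ until its minimum distance is $d$. The result has fewer than $4d$ codewords. In a direct sum of copies of this code, every minimal codeword lies in one copy. Hence $|\Aa_t|\leq 4kd/\log_2d$ for all $t\geq 0$.
\end{example}

We can now collect the thresholds in one statement.

\begin{corollary}\label{cor:thresholds}
Fix $0\leq\tau<1/2$, let $d$ be sufficiently large, and consider the binary linear codes without replication of minimum distance $d$.
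\begin{enumerate}
\item If $\tau<1/4$, the infimum of $|\Aa_{\tau d}|/k$ is $\Theta(d/\log d)$. If $\tau>1/4$, it is bounded by a constant depending only on $\tau$.
\item If $\tau<3/8$, every such code has $|\Aa_{\tau d}|>k$. If $\tau>3/8$, some such code has $|\Aa_{\tau d}|=k$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first half of 1) follows from Theorem~\ref{thm:count} and Example~\ref{ex:simplex}. For the second half, choose $j$ with $\tau_j<\tau$. The set $\Aa_t$ shrinks as $t$ grows, so Theorem~\ref{thm:construction} gives a $(j,\tau d)$-split code, and such a code has $|\Aa_{\tau d}|\leq(2^j-1)k$. Part 2) is the case $j=1$ of Theorems~\ref{thm:split} and~\ref{thm:construction}.
\end{proof}

\section{Conclusion}

Inside a repair set of a binary linear code without replication, all symbols but at most one have a repair set of smaller rank with at least half the distance. We have shown that, for large distances, the remaining symbol may be limited to a fraction $3/8+o(1)$, and $j$ symbols together to a fraction $\tau_j+o(1)$. These constants are optimal for split codes, and their limit $1/4$ is the threshold for having only a bounded number of hyperplanes of large distance per dimension. Two questions remain. Is $\tau_j$ also the exact worst case for $j$ symbols in an arbitrary code without replication? And can a constant fraction below $1/2$ occur in codes of length subexponential in the distance?

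\begin{thebibliography}{99}

\bibitem{gopalan12}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin, ``On the locality of codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, pp.~6925--6934, 2012.

\bibitem{prakash12}
N.~Prakash, G.~M. Kamath, V.~Lalitha, and P.~V. Kumar, ``Optimal linear codes with a local-error-correction property,'' in \emph{Proc. IEEE ISIT}, 2012.

\bibitem{sasidharan15}
B.~Sasidharan, G.~K. Agarwal, and P.~V. Kumar, ``Codes with hierarchical locality,'' in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{grezet17}
M.~Grezet, R.~Freij-Hollanti, T.~Westerb\"ack, O.~Olmez, and C.~Hollanti, ``Bounds on binary locally repairable codes tolerating multiple erasures,'' arXiv:1709.05801, 2017.

\bibitem{griesmer60}
J.~H. Griesmer, ``A bound for error-correcting codes,'' \emph{IBM J. Res. Dev.}, vol.~4, no.~5, pp.~532--542, 1960.

\bibitem{grezet19}
M.~Grezet, R.~Freij-Hollanti, T.~Westerb\"ack, and C.~Hollanti, ``Alphabet-dependent bounds for linear locally repairable codes based on residual codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~10, 2019, arXiv:1810.08510.

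\bibitem{freij21}
R.~Freij-Hollanti, M.~Grezet, C.~Hollanti, and T.~Westerb\"ack, ``Cyclic flats of binary matroids,'' \emph{Adv. Appl. Math.}, vol.~127, 2021, arXiv:1906.10936.

\bibitem{grezet21}
M.~Grezet and C.~Hollanti, ``The complete hierarchical locality of the punctured simplex code,'' arXiv:1901.03149, 2019.

\bibitem{ashikhmin98}
A.~Ashikhmin and A.~Barg, ``Minimal vectors in linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~5, pp.~2010--2017, 1998.

\bibitem{kashyap06}
N.~Kashyap, ``On the convex geometry of binary linear codes,'' in \emph{Information Theory and Applications Workshop}, 2006.

\bibitem{delacruz19}
R.~dela Cruz, M.~Kiermaier, S.~Kurz, and A.~Wassermann, ``On the minimum number of minimal codewords,'' arXiv:1912.09804, 2019.

\bibitem{alahmadi13}
A.~Alahmadi, R.~E.~L. Aldred, R.~dela Cruz, P.~Sol\'e, and C.~Thomassen, ``The maximum number of minimal codewords in an $[n,k]$-code,'' \emph{Discrete Math.}, vol.~313, no.~15, pp.~1569--1574, 2013.

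\bibitem{mader71}
W.~Mader, ``Minimale $n$-fach kantenzusammenh\"angende Graphen,'' \emph{Math. Ann.}, vol.~191, pp.~21--28, 1971.

\bibitem{kudekar11}
S.~Kudekar, T.~J. Richardson, and R.~L. Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~803--834, 2011.

\bibitem{hoeffding63}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
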